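# AN ORACLE-OPTIMAL BUNDLE METHOD FOR WEAKLY CONVEX OPTIMIZATION ABOVE POLYLOGARITHMIC DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the number of function and subgradient evaluations needed to find an $\varepsilon$-stationary point of the Moreau envelope of an $L$-Lipschitz, $\eta$-weakly convex function on $\mathbb R^n$ with initial gap at most $\Delta$. Put $T=\eta\Delta/\varepsilon^2$ and $\nu=\min\{n,L^2/\varepsilon^2\}$. Suppose that $T\ge\max\{C_0,\ln(L/\varepsilon)\}$ and $\nu\ge C_0\ln^2T$, where $C_0$ is an absolute constant. We prove that this number is then $\Theta(T\nu)$, for deterministic and for randomized methods, with no logarithmic gap. The upper bound is attained by a bundle method that keeps its convexified cuts across serious steps. The lower bound holds for every local oracle, including oracles with second-order information, and for semialgebraic functions whose stationary points are all global minimizers. In this range, the dimension-free subgradient rate is therefore optimal exactly when $n$ is at least of order $L^2/\varepsilon^2$. The bounds count oracle calls only.

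**Key words:** *nonconvex nonsmooth optimization, weak convexity, bundle method, oracle complexity, lower bound*

**Mathematics Subject Classification:** *90C26, 90C60, 65K05, 49J52*

## 1 Introduction

This paper concerns the cost of finding an approximate stationary point of

$$\min_{x\in\mathbb R^n} f(x),\tag{1.1}$$

where $f$ is $L$-Lipschitz, $f+\frac\eta2\|\cdot\|^2$ is convex, and $f(0)-\inf f\le\Delta$. Such *weakly convex* functions are the quantitative form of lower-$C^2$ functions. The objective is accessed through an oracle that returns its value and one subgradient. A point is $\varepsilon$-stationary if the gradient of the Moreau envelope there has norm at most $\varepsilon$.

Bundle methods store the answers of the oracle and build a model from them. A *null step* improves the model, and a *serious step* moves its center. Hare and Sagastizábal [11] adapted this scheme to lower-$C^2$ functions by modelling a local convexification of $f$. Tang, Chen, Jian and Liu [20] added a BFGS step for the Moreau envelope, with the aim of making the serious steps converge superlinearly. Their analysis is asymptotic and does not count null steps. It leads to a basic question: how much of the *total* cost can be saved by carrying cuts and curvature information from one serious step to the next?

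To describe what is known, put

$$T:=\frac{\eta\Delta}{\varepsilon^2},\qquad \nu:=\min\Big\{n,\frac{L^2}{\varepsilon^2}\Big\}.\tag{1.2}$$

The proximal point method needs $O(T)$ convex subproblems. Subgradient methods need $O(TL^2/\varepsilon^2)$ oracle calls in all [7, 9]. Solving each subproblem afresh by the center-of-gravity method [14, 18] gives $O(Tn\ln(L/\varepsilon))$ calls. A cutting-plane method for Goldstein stationarity is given in [8].

Li and Pan [15] showed that the order $\varepsilon^{-4}$ cannot be improved when the dimension is unrestricted; see also the related work of Kornowski [12]. Randomized and parallel methods in high dimension are treated in [16, 23]. Liu [16] asks at which dimension the subgradient rate becomes unavoidable. Dimension dependence is well understood for convex problems [3, 17], and has been studied for smooth nonconvex problems in [4, 21].

The lower bound for one convex subproblem does not simply multiply by $T$. Giving each subproblem its own coordinates would take about $T\nu$ variables. In lower dimension the subproblems must share their variables, and what is learned in one of them might help in the others.

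Our purpose is to settle this question. We prove that there is an absolute constant $C_0$ such that, whenever

$$T\ge C_0,\qquad \nu\ge C_0\ln^2T\tag{1.3}$$

and $\ln(L/\varepsilon)\le T$, both the deterministic and the randomized oracle complexity are

$$\Theta\Big(\frac{\eta\Delta}{\varepsilon^2}\,\min\Big\{n,\frac{L^2}{\varepsilon^2}\Big\}\Big).\tag{1.4}$$

For fixed $\eta,L,\Delta$ and small $\varepsilon$, the only restriction is that $n$ be at least a constant multiple of $\ln^2(1/\varepsilon)$. This answers Liu's question for sequential queries: the threshold is $n\asymp L^2/\varepsilon^2$. It also shows what memory is worth in the worst case. Keeping the bundle removes the factor $\ln(L/\varepsilon)$, and no quasi-Newton or second-order device can save more than a further constant factor.

The upper bound rests on the observation that moving the center enlarges the localization set by a factor of at most $48^n$ in volume. The lower bound uses the hidden-sign functions of Nemirovsky and Yudin [17], analyzed by revealing signs one at a time as in [3], and hidden random directions as in [5]. Its new ingredient is a weakly convex binary counter. The counter forces order $T$ independent convex problems to be solved in succession *in the same variables*, while the modulus of weak convexity stays bounded.

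Section 2 collects definitions and basic facts. Sections 3 and 4 present the algorithm and its analysis. Section 5 proves the lower bound and a consequence for functions with an error bound. Section 6 concludes. Norms are Euclidean unless indicated, $B(x,r)$ is a closed ball, and $C$ denotes a positive absolute constant that may change from line to line.

## 2 Preliminaries

**Definition 2.1.** A function $f:\mathbb R^n\to\mathbb R$ is *$\eta$-weakly convex* if $f+\frac\eta2\|\cdot\|^2$ is convex.

For such functions the regular, limiting and Clarke subdifferentials coincide [6, 19], and

$$f(z)\ge f(y)+\langle g,z-y\rangle-\tfrac\eta2\|z-y\|^2\qquad\text{for all } y,z \text{ and } g\in\partial f(y).\tag{2.1}$$

**Assumption 2.2.** The function $f$ is $\eta$-weakly convex and $L$-Lipschitz on $\mathbb R^n$, and $f(0)-\inf f\le\Delta$. We denote this class by $\mathcal F$.

We fix the prox-parameter $R=2\eta$ and write

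$$p(x):=\operatorname*{argmin}_z\{f(z)+\eta\|z-x\|^2\},\qquad G(x):=2\eta\,(x-p(x)).$$

Then $G$ is the gradient of the Moreau envelope $e_Rf$, and $G(x)\in\partial f(p(x))$. In particular $\|G\|\le L$, so we assume throughout that $0<\varepsilon\le L$.

**Definition 2.3.** A point $x$ is *$\varepsilon$-stationary* if $\|G(x)\|\le\varepsilon$. Let $\mathcal N_{\rm det}$ be the least number of oracle calls with which a deterministic method can output such a point, for every $f\in\mathcal F$ and every choice of subgradients by the oracle. Define $\mathcal N_{\rm ran}$ in the same way for randomized methods with success probability at least $1/2$.

Methods know the parameters, may query any point of $\mathbb R^n$, and have unlimited memory and arithmetic. Our lower bound also allows stronger oracles.

**Definition 2.4.** An oracle on weakly convex functions is *local* if it gives the same answer at $x$ for any two functions that agree near $x$.

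An example is the value together with the subgradient of least norm. A local oracle may also return the whole subdifferential and all derivatives that exist at $x$. Oracles and methods are assumed measurable.

For the algorithm we use the notation

$$r:=\frac{\varepsilon}{\eta},\qquad \delta:=\frac{\eta r^2}{24},\qquad h^x(z):=f(z)+\frac\eta2\|z-x\|^2 .$$

The function $h^x$ is convex.

**Lemma 2.5.** *If $h^x>f(x)-3\delta$ on $B(x,r/2)$, then $x$ is $\varepsilon$-stationary and $f(x)\le f(p(x))+6\delta$.*

*Proof.* Let $p=p(x)$. By its definition, $h^x(p)\le f(x)-\frac\eta2\|p-x\|^2$. Suppose that $\|p-x\|\ge r/2$. By convexity, $h^x$ is at most $f(x)-\eta r^2/8=f(x)-3\delta$ at the point of $[x,p]$ at distance $r/2$ from $x$. This contradicts the hypothesis. Hence $\|p-x\|<r/2$ and $\|G(x)\|<\varepsilon$. Moreover, $f(p)\ge h^x(p)-\eta r^2/8>f(x)-6\delta$. □

**Lemma 2.6** ([10]). *Let $S\subset\mathbb R^n$ be a convex body. A convex subset of $S$ that does not contain the center of gravity of $S$ has volume at most $(1-1/e)\operatorname{vol}S$.*

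## 3 Algorithm Development

### 3.1 The bundle and its convexification

At iteration $\ell$ the bundle consists of all triples $(y^i,f(y^i),g^i)$, $0\le i\le\ell$, with $g^i\in\partial f(y^i)$. By (2.1),

$$\check f_\ell(z):=\max_{0\le i\le\ell}\Big\{f(y^i)+\langle g^i,z-y^i\rangle-\frac\eta2\|z-y^i\|^2\Big\}\le f(z).$$

This function does not depend on the center. Given the center $x^\ell$, put

$$\check h_\ell(z):=\check f_\ell(z)+\frac\eta2\|z-x^\ell\|^2\le h^{x^\ell}(z).\tag{3.1}$$

The function $\check h_\ell$ is a maximum of affine functions with slopes $g^i+\eta(y^i-x^\ell)$. It is the model of [11, 20] with the convexification parameter fixed at $\eta$. We define the *localization set*

$$S_\ell:=\{z\in B(x^\ell,r):\ \check h_\ell(z)\le f(x^\ell)-2\delta\}.\tag{3.2}$$

### 3.2 The algorithm

The method uses one of two rules for its candidate points, fixed in advance.

**Algorithm 1: Bundle method with retained cuts**

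**Step 0. (Initialization)** Set $\ell=0$ and $x^0=y^0=0$. Call the oracle at $y^0$.

**Step 1. (Stopping criterion)** If $\check h_\ell>f(x^\ell)-3\delta$ on $B(x^\ell,r/2)$, output $x^\ell$ and stop.

**Step 2. (Candidate point)** Under rule (C), let $y^{\ell+1}$ be the center of gravity of $S_\ell$. Under rule (P), let $y^{\ell+1}$ be the projection of $y^\ell$ onto $S_\ell$.

**Step 3. (Bundle update)** Call the oracle at $y^{\ell+1}$ and add the answer to the bundle.

**Step 4. (Descent test)** If $f(y^{\ell+1})\le f(x^\ell)-\delta$, set $x^{\ell+1}=y^{\ell+1}$ (serious step). Otherwise set $x^{\ell+1}=x^\ell$ (null step). Increase $\ell$ by one and go to Step 1.

**Remark 3.1.** (a) Under either rule the method uses $\eta$ and $\varepsilon$, but neither $L$ nor $\Delta$.

(b) Rule (P) is a level step in the sense of [13]. It gives the known dimension-free rate and is included for completeness.

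(c) Centers of gravity are expensive to compute. We make no claim about arithmetic cost.

## 4 Convergence Analysis

### 4.1 Well-definedness of Algorithm 1 and the localization sets

The next lemma shows that $S_\ell$ is a convex body whenever Step 2 is reached. It also controls the effect of moving the center.

**Lemma 4.1.** *Let Assumption 2.2 hold, and suppose that Algorithm 1 does not stop at iteration $\ell$. Then:*

(1) *$S_\ell$ contains a ball of radius $r\varepsilon/(192L)$.*

(2) *If the step is serious, then $\operatorname{vol}S_{\ell+1}\le48^n\operatorname{vol}S_\ell$.*

(3) *If the step is null, then $S_{\ell+1}\subset S_\ell\setminus\{y^{\ell+1}\}$.*

*Proof.* Write $x=x^\ell$. Since the stopping test fails, there is $\bar z\in B(x,r/2)$ with $\check h_\ell(\bar z)\le f(x)-3\delta$.

(1) Note that $\eta r\le L$. First consider an affine piece with $\eta\|y^i-x\|>7L$. For $z\in B(x,r)$ we have $s:=\|z-y^i\|\ge6L/\eta$. The value of the piece at $z$ is therefore at most

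$$f(z)+2Ls-\frac\eta2s^2+\frac\eta2r^2\le f(x)+\frac{L^2}\eta-\frac{6L^2}\eta+\frac{L^2}{2\eta}<f(x)-2\delta .$$

Such a piece does not restrict $S_\ell$. Every other piece has slope of norm at most $8L$. Hence $S_\ell$ contains the ball about $\bar z$ of radius $\delta/(8L)=r\varepsilon/(192L)$.

(2) Let $z\in S_{\ell+1}$. Then $\|z-x\|\le2r$ and

$$\check f_\ell(z)\le\check h_{\ell+1}(z)\le f(x^{\ell+1})-2\delta\le f(x)-3\delta .$$

Since $2\eta r^2=48\delta$, it follows that $\check h_\ell(z)\le f(x)-3\delta+48\delta$. The point $\bar z+(z-\bar z)/48$ lies in $B(x,r)$, and by convexity $\check h_\ell$ is at most $f(x)-2\delta$ there. Thus $S_{\ell+1}\subset\bar z+48(S_\ell-\bar z)$.

(3) The center is unchanged and the model increases. The new piece has value at least $f(y^{\ell+1})>f(x)-\delta$ at $y^{\ell+1}$. □

### 4.2 The number of oracle calls

**Theorem 4.2.** *Let Assumption 2.2 hold and $0<\varepsilon\le L$. Algorithm 1 stops at an $\varepsilon$-stationary point. The number of oracle calls is at most*

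$$2+n\Big(227\,T+3\ln\frac{192L}{\varepsilon}\Big)\quad\text{under rule (C)},$$

$$1+(24T+1)\Big(1+\Big(\frac{96L}{\varepsilon}\Big)^2\Big)\quad\text{under rule (P)}.$$

*Proof.* Any output is $\varepsilon$-stationary by (3.1) and Lemma 2.5. There are at most $\Delta/\delta=24T$ serious steps.

Consider rule (C). Suppose that the method does not stop at an iteration preceded by $k_0$ null steps and $k_1$ serious steps. Since $S_0\subset B(0,r)$, Lemmas 2.6 and 4.1 give

$$\Big(\frac{\varepsilon}{192L}\Big)^n\le(1-1/e)^{k_0}\,48^{nk_1}.$$

Hence $k_0\le n(203\,T+3\ln(192L/\varepsilon))$. The number of calls up to and including this iteration is $k_0+k_1+2$, which gives the first bound.

Consider rule (P). Let $\tilde y^1,\dots,\tilde y^k$ be consecutive candidates generated from the same center $x$. For $j<k$, the piece created at $\tilde y^j$ exceeds $f(x)-\delta$ at $\tilde y^j$ and is at most $f(x)-2\delta$ at $\tilde y^{j+1}$. Its slope has norm at most $2L$, so $\|\tilde y^{j+1}-\tilde y^j\|\ge\delta/(2L)$. The localization sets involved are nested and all contain $\tilde y^k$. The projection inequality yields

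$$\sum_{j<k}\|\tilde y^{j+1}-\tilde y^j\|^2\le\|\tilde y^1-\tilde y^k\|^2\le4r^2 .$$

Thus $k\le1+(96L/\varepsilon)^2$. There are at most $24T+1$ centers. □

## 5 Optimality of the Rate

We first construct hard functions with absolute constants in place of $\eta$ and $\varepsilon$. They are rescaled in Subsection 5.4.

### 5.1 The hard functions

Fix integers $M\ge2$ and $d,q\ge1$ with $Md+q\le n$, and put $N=2^M$. Our functions depend on blocks of coordinates $z=(z_1,\dots,z_M)$, with $z_m\in\mathbb R^d$, and $v\in\mathbb R^q$. They do not depend on the remaining coordinates.

Take the complete binary tree with leaves $1,\dots,N$, numbered from left to right. We call its internal vertices *forks*. Fork $t$, for $1\le t<N$, is the last common ancestor of leaves $t$ and $t+1$. Thus leaf $t$ is in its left subtree and leaf $t+1$ is in its right subtree. Its height is denoted by $m(t)\in\{1,\dots,M\}$. The root is fork $N/2$, and its left child is fork $N/4$.

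For each $t<N$ the hidden data are

$$u_t\in\{\pm d^{-1/2}\}^d,\qquad \sigma_t\in\{\pm1\}^q,\qquad \xi_t\in(0,1)^q .$$

They define

$$c_t(z):=\langle u_t,z_{m(t)}\rangle-\tfrac12\|z_{m(t)}\|,\qquad w_t(v):=\max_{1\le i\le q}\{\xi_{t,i}-\sqrt q\,\sigma_{t,i}v_i\}.\tag{5.1}$$

The function $c_t$ is concave and $\frac32$-Lipschitz. The function $w_t$ is convex and $\sqrt q$-Lipschitz.

The construction works as follows. The variable $z$ selects a leaf, by turning right at those forks $t$ where $c_t$ is large. Passing from leaf $t$ to leaf $t+1$ requires the direction $u_t$. A bounded term in the objective points in this direction, but $w_t$ covers that term until the signs $\sigma_t$ have been found.

**Scales.** Let $A\ge7$ be an absolute constant, to be fixed in Lemma 5.1. Put

$$a_m:=A\Big(2^{3m/4}+\frac{2^m}{M}\Big),\qquad D_0:=0,\qquad D_m:=2D_{m-1}+8a_m,\qquad D:=D_{M-1}.$$

For $1\le m\le M$ we have $D_m=8\sum_{j\le m}2^{m-j}a_j\le51A\,2^m$. Therefore

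$$D_m/a_m\le51\min\{2^{m/4},M\},\qquad 2^M\le D+1\le51A\,2^M .\tag{5.2}$$

**Profiles.** Let $\vartheta(s)=3s^2-2s^3$ on $[0,1]$, extended by $0$ to the left and by $1$ to the right. Then $0\le\vartheta'\le6\sqrt{\vartheta(1-\vartheta)}$. Let $\chi$ and $\rho_m$ vanish near $-\infty$ and satisfy

$$\chi'(s)=\max\{0,1-\operatorname{dist}(s,[-1,1])\},\qquad \rho_m'(s)=\max\{0,1-\operatorname{dist}(s,[2,2a_m])\}.$$

We have $\chi=0$ on $(-\infty,-2]$ and $0\le\chi\le3$. Similarly, $\rho_m=0$ on $(-\infty,1]$, $0\le\rho_m\le2a_m$, and $\rho_m(2a_m)=2a_m-\frac32$. Moreover,

$$\chi'+\rho_m'=1\quad\text{on }[-1,2a_m].\tag{5.3}$$

**The counter.** Put $\theta_t:=\vartheta(c_t/a_{m(t)}-1)$. We attach a function of $z$ to each vertex. At a leaf it is $0$. At a fork $t$ of height $m$, whose left and right children carry $\Psi^-$ and $\Psi^+$, it is

$$\Psi_t:=4\rho_m(c_t)+D_{m-1}-(1-\theta_t)^2(D_{m-1}-\Psi^-)+\theta_t^2\,\Psi^+ .\tag{5.4}$$

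By induction, $0\le\Psi_t\le D_m$, and $\Psi_t$ depends only on $z_1,\dots,z_m$. Let $\Psi:=\Psi_{N/2}$.

We also give each vertex a *weight*. The root has weight $1$. The left and right children of fork $t$ have the weight of that fork multiplied by $(1-\theta_t)^2$ and $\theta_t^2$, respectively. At each height the weights sum to at most $1$. Let $\omega_t$ be the weight of leaf $t$, and put

$$\alpha_t:=\vartheta(8\omega_t-4),\qquad \beta_t:=\vartheta(8\omega_t-6),\qquad H:=4\sum_{t<N}\beta_t\,\chi(c_t).$$

At most one leaf has $\omega_t>\frac12$. Hence at most one term of $H$ is nonzero near any given point, and $0\le H\le12$. Note also that $\beta_t>0$ implies $\alpha_t=1$.

**The objective.** Define

$$W(z,v):=\max\Big\{-H(z),\ \ \sqrt q\,\|v\|_\infty-30,\ \ \max_{t<N}\big[w_t(v)-32(1-\alpha_t(z))\big]\Big\},\tag{5.5}$$

$$\varphi:=\sum_{m=1}^M\|z_m\|-\Psi+W,\qquad \bar\varphi:=\max\{\varphi,-D\}.\tag{5.6}$$

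These functions are semialgebraic. We call the expression in square brackets *lock $t$*. If $\omega_t\le\frac12$, then lock $t$ is strictly smaller than the second entry of (5.5).

### 5.2 Regularity and stationary points

**Lemma 5.1.** *There are absolute constants $A\ge7$ and $\eta_0\ge1$ such that the following statements hold for all $M,d,q$ and all hidden data.*

(1) *$\|\nabla\alpha_t\|\le10^{-3}$ and $\|\nabla\beta_t\|\le10^{-3}$.*

(2) *$\varphi$ and $\bar\varphi$ are $\eta_0$-weakly convex and $C(\sqrt q+M)$-Lipschitz.*

*Proof.* In this proof $C$ does not depend on $A$. Let $m=m(t)$. Where $c_t>0$, we have $\|z_m\|\ge2c_t$, so $c_t$ is smooth there with $\|\nabla^2c_t\|\le1/(4c_t)$. It follows that $\rho_m(c_t)$ and $\theta_t$ have Lipschitz gradients. Their first derivatives satisfy the following bounds everywhere, and their second derivatives almost everywhere:

$$\|\nabla\rho_m(c_t)\|+\|\nabla^2\rho_m(c_t)\|\le C,\qquad \|\nabla\theta_t\|\le\frac{9\sqrt{\theta_t(1-\theta_t)}}{a_m},\qquad \|\nabla^2\theta_t\|\le\frac C{a_m^2}.$$

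(1) The weight $\omega_t$ is a product of factors in $[0,1]$, one for each height. Thus $\|\nabla\omega_t\|\le C\sum_m a_m^{-1}\le C/A$ and $\|\nabla^2\omega_t\|\le C$. The same bounds hold for $\alpha_t$ and $\beta_t$. We fix $A$ so large that (1) holds.

(2) Let $\Lambda_m$ and $K_m$ be the largest values of $\sup\|\nabla\Psi_t\|$ and $\operatorname{ess\,sup}\|\nabla^2\Psi_t\|$ among forks of height $m$. Put $\Lambda_0=K_0=0$.

Write $\zeta=\theta_t(1-\theta_t)$. By (5.4), the gradient of $\Psi_t$ in $z_m$ has norm at most $C+C\sqrt\zeta\,D_m/a_m$. Its gradient in the lower blocks has norm at most $(1-2\zeta)\Lambda_{m-1}$. With (5.2), this gives $\Lambda_m\le\Lambda_{m-1}+C2^{m/4}$, and so $\Lambda_m\le C2^{m/4}$. Since the blocks are orthogonal, it also gives

$$\|\nabla\Psi_t\|^2\le C+2\zeta\cdot CM^2+(1-2\zeta)\Lambda_{m-1}^2\le C+\max\{CM^2,\Lambda_{m-1}^2\}.$$

Hence $\Lambda_M\le CM$.

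Next let $h=(h',h_m)$, where $h'$ collects the lower blocks. Differentiating (5.4) twice gives

$$|\langle\nabla^2\Psi_t\,h,h\rangle|\le K_{m-1}\|h'\|^2+C\frac{\Lambda_{m-1}}{a_m}\|h'\|\,\|h_m\|+C\Big(1+\frac{D_m}{a_m^2}\Big)\|h_m\|^2 .$$

Thus $K_m\le\max\{K_{m-1},C\}+C2^{-m/2}$, and so $K_M\le C$.

The function $\psi=-\chi(c_t)$ is bounded and $C$-Lipschitz. It is $C$-weakly convex, because $c_t$ is concave and Lipschitz and $\chi$ is nondecreasing with a 1-Lipschitz derivative. For $\beta=\beta_t\ge0$, the increment of $\beta\psi$ from $z$ to $z'$ equals

$$\beta(z)[\psi(z')-\psi(z)]+\psi(z)[\beta(z')-\beta(z)]+[\beta(z')-\beta(z)][\psi(z')-\psi(z)].$$

This is bounded below by a linear function of $z'-z$ minus $C\|z'-z\|^2$. So $\beta\psi$ is $C$-weakly convex, and it is clearly $C$-Lipschitz. Both properties are local, and therefore they hold for $-H$.

The other pieces of (5.5) are $C$-weakly convex and $(\sqrt q+C)$-Lipschitz. Maxima preserve both bounds. Finally, $\sum_m\|z_m\|$ is convex and $\sqrt M$-Lipschitz. □

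The next lemma shows that $\varphi$ has no approximate stationary points above the level $-D$.

**Lemma 5.2.** *If some $g\in\partial\varphi(z,v)$ has $\|g\|\le1/100$, then $\varphi(z,v)\le-D$.*

*Proof.* We use the sum, product, chain and maximum rules for the Clarke subdifferential [6, Section 2.3]. The contribution of $W$ to $g$ is a convex combination of subgradients of the active pieces in (5.5). Let $\mu$ be the coefficient of $-H$.

*The variable $v$.* Choose $\tau<N$ with $\omega_\tau>\frac12$ if there is one, and take $\tau=1$ otherwise. Apart from $-H$, only the second entry of (5.5) and lock $\tau$ can be active. Both are convex in $v$, and both are at most $-14$ at $v^*=15\sigma_\tau/\sqrt q$. Hence the $v$-component of $g$ satisfies

$$\langle g_v,v-v^*\rangle\ge(1-\mu)(W+14).$$

On the other hand, $\|v-v^*\|\le\sqrt q\|v\|_\infty+15\le W+45$. Since $W\ge-12$, we obtain $1-\mu\le\frac{33}2\|g_v\|$. Therefore

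$$\mu>\tfrac34,\qquad\text{and in particular}\quad W=-H\le0 .\tag{5.7}$$

*A fork of weight one.* Let fork $t$ have weight $1$ and height $m$. All other forks of this height, and all leaves below them, have weight $0$. The derivative of $\Psi$ with respect to the function attached to a vertex is the weight of that vertex. Hence the $z_m$-component of $g$ has the form

$$g_m=e-\lambda\big(u_t-\tfrac12e'\big)+b,\qquad e,e'\in\partial\|\cdot\|(z_m),$$

where

$$\lambda=4\rho_m'(c_t)+4\mu\beta_t\chi'(c_t)+\frac{2}{a_m}\vartheta'\Big(\frac{c_t}{a_m}-1\Big)\big[(1-\theta_t)(D_{m-1}-\Psi^-)+\theta_t\Psi^+\big].$$

All three terms of $\lambda$ are nonnegative. The vector $b$ collects the terms containing $\nabla\alpha_\tau$ and $\nabla\beta_\tau$, so $\|b\|\le0.032$ by Lemma 5.1(1). Thus

$$\big\|e-\lambda(u_t-\tfrac12e')\big\|\le\tfrac1{10}.$$

The inner product of this vector with $u_t$ is at most $1-\lambda/2$. If $z_m\ne0$, then $e=e'=z_m/\|z_m\|$, and its inner product with $e$ is $1-\lambda c_t/\|z_m\|$. Consequently,

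$$\lambda<3,\qquad \lambda c_t\ge\tfrac9{10}\|z_m\| .\tag{5.8}$$

The second inequality is trivial if $z_m=0$.

The first inequality in (5.8) excludes $c_t\in[2,2a_m]$. Therefore either $c_t<2$ and $\theta_t=0$, or $c_t>2a_m$ and $\theta_t=1$. In both cases one child of fork $t$ has weight $1$. Starting from the root, we obtain a path of vertices of weight $1$ that ends at a leaf.

*The leaf is $N$.* Suppose that the path ends at a leaf $t<N$. Then $\beta_t=1$. The path turns left at fork $t$, so $c_t<2$. If $c_t\ge-1$, then (5.3) and (5.7) give $\lambda\ge4\mu>3$. If $c_t<-1$, then $z_{m(t)}\ne0$ and $\lambda c_t\le0$. Both cases contradict (5.8).

*The value.* The path therefore turns right at each of its forks $t$, so that $c_t>2a_m$ with $m=m(t)$. By (5.8) we have $\lambda>0$, which forces $c_t<2a_m+1$. Using (5.8) again and $a_m\ge7$,

$$\|z_m\|\le\tfrac{10}3(2a_m+1)\le4\big(2a_m-\tfrac32\big)\le4\rho_m(c_t).$$

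Expanding (5.4) along the path gives

$$\Psi=\sum_m\big(4\rho_m(c_t)+D_{m-1}\big)\ge\sum_m\|z_m\|+D.$$

Together with (5.7), this proves $\varphi\le-D$. □

**Lemma 5.3.** *The function $\bar\varphi$ has the following properties.*

(1) *$\min\bar\varphi=-D$ and $\bar\varphi(0)\le1$.*

(2) *$\operatorname{dist}(0,\partial\bar\varphi)>1/100$ at every point that is not a minimizer.*

(3) *If $c_{N/2}\le1$ and $c_{N/4}\le1$ at a point, then $\bar\varphi+D>(D+1)/2$ at that point.*

*Proof.* The function $\varphi$ is coercive in $(z,v)$, so it has a minimizer. By Lemma 5.2 its minimum is at most $-D$. At the origin, $\Psi=0$ and $W\le1$. This proves (1).

Statement (2) follows from Lemma 5.2, since $\bar\varphi=\varphi$ near every point where $\bar\varphi>-D$.

In (3), two applications of (5.4) give $\Psi\le D_{M-2}=D/2-4a_{M-1}\le D/2-28$. Hence $\varphi\ge-D/2+16$. □

### 5.3 What the oracle reveals

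For $1\le s<N$ and a nonempty set $I\subset\{1,\dots,q\}$, define $\bar\varphi^{s,I}$ by making three changes in the construction:

- replace $c_t$ by the constant $-2$ for all $t\ge s$;
- delete the locks $t>s$;
- restrict the maximum defining $w_s$ to $i\in I$.

This function is weakly convex by the proof of Lemma 5.1. It depends only on $(u_t,\sigma_t,\xi_t)_{t<s}$ and on $(\sigma_{s,i},\xi_{s,i})_{i\in I}$.

**Lemma 5.4.** *Suppose that $c_t(z)<1$ for all $t\ge s$, that $w_s(v)>0$, and that the maximum defining $w_s(v)$ is attained only at indices in $I$. Then $\bar\varphi=\bar\varphi^{s,I}$ near $(z,v)$.*

*Proof.* The hypotheses persist on a neighborhood. There, $\theta_t=\rho_{m(t)}(c_t)=0$ for all $t\ge s$. Hence $\Psi$, all weights and $w_s$ are the same in the two constructions.

A leaf $t>s$ lies in the right subtree of fork $t-1\ge s$, so $\omega_t=0$. Thus lock $t$ is inactive and the $t$th term of $H$ vanishes.

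The only remaining difference is the term $4\beta_s\chi(c_s)$ of $H$. Wherever $\beta_s>0$ we have $\alpha_s=1$, and lock $s$ equals $w_s>0$. Both versions of $-H$ are nonpositive, so neither affects the maximum (5.5) at such points. □

From now on all hidden data are independent and uniformly distributed.

**Lemma 5.5.** *Let $K\le qN/80$ and $d\ge8\ln(qN^2)$. Suppose that a method makes fewer than $K$ calls to a local oracle for $\bar\varphi$. With probability at least $4/5$, its output satisfies $c_{N/2}\le0$ and $c_{N/4}\le0$.*

*Proof.* By conditioning on its random choices, we may assume that the method is deterministic. We may also assume that it makes exactly $K$ queries, the last of which is its output.

We run the method against a simulated oracle. The simulation keeps a stage $s$ and a set $I$ of revealed indices, initially $s=1$ and $I=\emptyset$. Given a query $(z,v)$, it repeats the following two operations.

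(a) If $I=\{1,\dots,q\}$, increase $s$ by one and set $I=\emptyset$. If now $s>N/4$, abort the simulation.

(b) Among the indices outside $I$, choose the first $i$ that maximizes $\xi_{s,i}+\sqrt q\,|v_i|$, and add it to $I$.

The repetition ends as soon as the chosen index satisfies $\sigma_{s,i}v_i\le0$. The simulation then returns the answer of the oracle for $\bar\varphi^{s,I}$. We bound the probabilities of three exceptional events.

*The simulation aborts.* Condition on all $u_t$ and $\xi_t$. The query and the index chosen in (b) are determined by the signs revealed earlier. Each newly revealed sign is therefore unbiased, and it ends the repetition with probability at least $1/2$. So the expected number of signs revealed during $K$ queries is at most $2K$. Aborting requires $qN/4$ signs. By Markov's inequality, its probability is at most $8K/(qN)\le1/10$.

*A direction is guessed.* Let $s_k$ be the stage at the moment when query $k$ is issued, with $s_k=\infty$ if the simulation has aborted. The event $\{s_k\le t\}$, and query $k$ on this event, are determined by $u_1,\dots,u_{t-1}$ and the data $\sigma,\xi$. They are independent of $u_t$. Hoeffding's inequality gives

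$$\Pr\{\langle u_t,e\rangle>\tfrac12\}\le \exp(-d/8)$$

for each unit vector $e$. Hence the probability that some query $k$ has $c_t>0$ for some $t\ge s_k$ is at most $KN\exp(-d/8)\le1/80$.

*A tie occurs in (b).* Fix $u$ and $\sigma$. Fix also one of the finitely many possible records of which indices were revealed at each of the first $k-1$ queries. For this record, query $k$ is a measurable function of the revealed entries of $\xi$. A tie requires

$$\xi_{t,i}-\xi_{t,j}=\sqrt q\,(|v_j|-|v_i|)$$

for two distinct entries outside the record. By Fubini's theorem this has probability zero.

With probability at least $4/5$, none of these events occurs. In that case, consider the last index $i$ revealed at any query. Its term in $w_s(v)$ equals $\xi_{s,i}+\sqrt q|v_i|$. This is positive and strictly exceeds the term of every index outside $I$. Moreover, $c_t\le0$ at the query for all $t\ge s$. By Lemma 5.4 and locality, the simulated answer is the true answer. The simulated and the true runs therefore coincide. Since $s_K\le N/4$, the last query has $c_{N/4}\le0$ and $c_{N/2}\le0$. □

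### 5.4 The lower bound and its consequences

**Theorem 5.6.** *There is an absolute constant $C_0$ with the following property. Suppose that (1.3) holds. For every randomized method that makes at most $T\nu/C_0$ calls to a local oracle, there is a semialgebraic function $f\in\mathcal F$ such that:*

(1) *$f$ attains its minimum, and $\operatorname{dist}(0,\partial f(x))>\varepsilon$ whenever $x$ is not a global minimizer;*

(2) *with probability at least $4/5$, the output $\hat x$ satisfies $\|G(\hat x)\|>\varepsilon$ and $f(\hat x)-\min f>\Delta/2$.*

*Proof.* Let $M$ be the largest integer with $10^4\eta_0\cdot51A\,2^M\le T$. For large $C_0$ we have $2\le M\le\log_2T$. Let

$$q=\lfloor\gamma\nu\rfloor,\qquad d=\lceil8\ln(qN^2)\rceil,$$

where the absolute constant $\gamma\in(0,\frac12]$ is chosen below, independently of $C_0$.

By (1.3), $M\le2\sqrt{\nu/C_0}$. Since $\ln\nu\le\sqrt\nu$, for large $C_0$ we have $q\ge\gamma\nu/2\ge1$ and

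$$Md\le C(M^2+M\ln\nu)\le\nu/2.$$

Thus $Md+q\le n$, as the construction requires. Define

$$f(x):=a\,\bar\varphi(x/b),\qquad a:=\frac{\Delta}{D+1},\qquad b:=\sqrt{a\eta_0/\eta}.$$

By Lemmas 5.1 and 5.3, $f$ is $\eta$-weakly convex and $f(0)-\min f\le\Delta$. Subgradients are multiplied by

$$\frac ab=\varepsilon\sqrt{\frac{T}{\eta_0(D+1)}}.$$

By (5.2) and the choice of $M$, this factor lies in $[100\varepsilon,C\varepsilon]$. Statement (1) now follows from Lemma 5.3.

The Lipschitz constant of $f$ is at most $C\varepsilon(\sqrt q+M)$. We choose $\gamma$ small and then $C_0$ large, so that this is at most $\varepsilon\sqrt\nu\le L$. Hence $f\in\mathcal F$.

We have $qN\ge T\nu/C$. For large $C_0$, the method therefore makes fewer than $\lfloor qN/80\rfloor$ calls, and Lemma 5.5 applies after rescaling. By averaging over the hidden data, there is one choice of them such that, with probability at least $4/5$, both $c_{N/2}$ and $c_{N/4}$ are nonpositive at $\hat x/b$. On this event Lemma 5.3(3) gives $f(\hat x)-\min f>\Delta/2$.

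Suppose that, on the same event, $\|G(\hat x)\|\le\varepsilon$. By (1), $p(\hat x)$ is a minimizer of $f$. Since $\eta b=\eta_0a/b\ge100\varepsilon$,

$$\frac{\|p(\hat x)-\hat x\|}{b}\le\frac{\varepsilon}{2\eta b}\le\frac1{200}.$$

Thus $c_{N/2}\le1$ and $c_{N/4}\le1$ at $p(\hat x)/b$. This contradicts Lemma 5.3(3). □

We can now state the main result.

**Theorem 5.7.** *Suppose that (1.3) holds and that $\ln(L/\varepsilon)\le T$. Then*

$$\frac1C\,\frac{\eta\Delta}{\varepsilon^2}\min\Big\{n,\frac{L^2}{\varepsilon^2}\Big\}\ \le\ \mathcal N_{\rm ran}\ \le\ \mathcal N_{\rm det}\ \le\ C\,\frac{\eta\Delta}{\varepsilon^2}\min\Big\{n,\frac{L^2}{\varepsilon^2}\Big\}.$$

*Proof.* For the lower bound, apply Theorem 5.6 to the oracle that returns the value and the subgradient of least norm. For the upper bound, apply Theorem 4.2 with rule (C) if $n\le L^2/\varepsilon^2$, and with rule (P) otherwise. □

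Linear convergence of nonconvex bundle methods is usually derived from an error bound [1]. We consider the Polyak–Łojasiewicz inequality with condition number $\kappa$:

$$f(x)-\inf f\le\frac\kappa\eta\operatorname{dist}(0,\partial f(x))^2\qquad\text{whenever } f(x)\le f(0).\tag{5.9}$$

For smooth functions in unrestricted dimension, a linear dependence on $\kappa$ is known to be necessary [22]. The next result identifies the additional cost of nonsmoothness.

**Corollary 5.8.** *Put $\varepsilon=\sqrt{\eta\Delta/\kappa}$, so that $T=\kappa$, and suppose that the hypotheses of Theorem 5.7 hold. On the functions $f\in\mathcal F$ that satisfy (5.9), the deterministic and the randomized complexity of finding $x$ with $f(x)-\inf f\le\Delta/2$ are both*

$$\Theta\Big(\kappa\,\min\Big\{n,\frac{\kappa L^2}{\eta\Delta}\Big\}\Big).$$

*Proof.* The functions of Theorem 5.6 satisfy (5.9) by statement (1) of that theorem. Statement (2) gives the lower bound.

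For the upper bound, run Algorithm 1 with tolerance $\varepsilon/2$. Its output $x$ satisfies $f(p(x))\le f(0)$ and $\|G(x)\|\le\varepsilon/2$. Hence (5.9) gives $f(p(x))-\inf f\le\Delta/4$. By Lemma 2.5, $f(x)-f(p(x))\le\Delta/(16\kappa)\le\Delta/4$. Theorem 4.2 bounds the number of calls. □

**Remark 5.9.** For the functions of Theorem 5.6, the map $G$ is Lipschitz and semialgebraic. Every such map is semismooth [2]. Thus the semismoothness assumed in [20] does not lower the worst-case cost, even when every stationary point is a global minimizer. Our results do not exclude asymptotic superlinear convergence on an individual function. They show how many calls may be needed before the gap is first halved.

## 6 Conclusions

We have determined the oracle complexity of Lipschitz weakly convex optimization, up to absolute constants, under (1.3) and $\ln(L/\varepsilon)\le T$. It is the product of the number of serious steps, of order $\eta\Delta/\varepsilon^2$, and an average cost per serious step, of order $\min\{n,L^2/\varepsilon^2\}$. Theorem 4.2 shows that a bundle method attains this product when it retains its cuts. Theorem 5.6 shows that neither randomization nor any other local information improves its order.

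The analysis leaves three questions aside. The lower bound does not cover $\nu<C_0\ln^2T$, and faster search is known to be possible in dimension one [16]. We count individual queries rather than parallel rounds. Finally, rule (C) uses the whole bundle and a known modulus $\eta$, and we do not know whether a method with a small bundle and inexpensive quasi-Newton updates can achieve the same bound.
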